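# Optimal Workloads in Contracts for Crowdsourced Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Large rankings are often assembled from pairwise comparisons bought from a crowd. Frangias, Lin, Vitercik, and Zampetakis gave a contract under which $s$ strategic agents rank $n$ items with $O(n^{3/2}\log^2 n/s)$ comparisons each, assuming Cramér's conjecture, while the principal verifies logarithmically many comparisons. In the same one-round setting, with $\log^2 n\le s\le n$, we give an unconditional contract with $O(n\log n/\sqrt s)$ comparisons per agent and a single verification. Up to constant factors, no one-round contract has a smaller workload, and none with this workload pays less. For every fixed number of rounds, we then determine up to logarithmic factors the entire tradeoff between the number of items an agent receives and the number of comparisons he makes. When $s=n$, the optimal workloads for one to five rounds are $n^{1/2}$, $n^{1/4}$, $n^{1/7}$, $n^{1/11}$, and $n^{1/19}$, up to such factors.

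## 1 Introduction

The staff of a large course cannot order every submission, and a platform cannot have experts order every search result or model output. The usual remedy is to delegate pairwise comparisons to a crowd. Careful comparisons take effort, so the *principal* who wants the ranking must make that effort worthwhile for the *agents* who supply it.

Frangias, Lin, Vitercik, and Zampetakis [10] formulated this as a problem in contract theory. An agent who exerts effort is "good" with probability $\pi$, and he then answers correctly. Every other agent is "bad" and answers according to a random permutation. Their main theorem [10, Theorem 2.9] recovers the ranking with probability $1-\delta$ using $O(\log(s/\delta))$ verifications. Assuming Cramér's conjecture, each agent makes $O(n^{3/2}\log^2n/s)$ comparisons. The principal gains from the contract when $\bar\psi/\psi=\Omega(\sqrt n\log n)$, where $\bar\psi$ and $\psi$ are her own and an agent's cost per comparison. We improve all three bounds and prove matching lower bounds.

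**Key challenges.** Two features of the problem determine the optimal workload.

- **(a)** Items that are neighbors in the true ranking must be compared directly, and nobody knows in advance which pairs these are.
- **(b)** An agent chooses each comparison after seeing his earlier outcomes. He can therefore select or search within his bundle of items, and need not sort it.

Feature (a) forces bundles to overlap heavily, while (b) lets an agent skip much of the resulting work. An optimal contract must exploit this freedom, and a lower bound must cover every way of exploiting it.

### 1.1 Our contributions

1. **An optimal one-round contract.** In the setting of [10], we determine the optimal workload up to a constant factor. The contract verifies one comparison, effort remains a dominant strategy, and the total payment is optimal for that workload (Theorem 2.8).
2. **Items, comparisons, and rounds.** For every fixed number $k$ of rounds, a two-rule recursion describes which item loads and workloads are achievable together, up to logarithmic factors (Theorem 3.6). The lower bound covers all randomized contracts and is our main technical result.
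3. **Principal's utility.** The cost ratio at which delegation pays off falls with the workload. With $O(\log\log n)$ rounds, a constant ratio suffices (Proposition 3.8).

The table summarizes the guarantees. Here $\gamma_1,\gamma_2,\ldots=2,4,7,11,19,30,49,\ldots$. Each of our contracts uses one verification.

| Contract | Comparisons per agent | Sufficient $\bar\psi/\psi$ |
|---|---|---|
| One round [10] | $O(n^{3/2}\log^2n/s)$ | $O(\sqrt n\log n)$ |
| One round | $\Theta(n\log n/\sqrt s+n\log^2n/s)$ | $O(\sqrt s+\log n)$ |
| $k$ rounds, fewest items | $\tilde O(n/s+\sqrt{n^{1+1/k}/s})$ | $\tilde O(1+\sqrt{s/n^{1-1/k}})$ |
| $k$ rounds, $s=n$ | $\tilde\Theta(n^{1/\gamma_k})$ | $\tilde O(n^{1/\gamma_k})$ |
| $O(\log\log n)$ rounds | $\Theta(n\log n/s)$ | $O(1)$ |

### 1.2 Related work

**Incentives and verification.** The model, the payment formula, and the use of disjoint test pairs come from [10]. De Alfaro et al. [8] keep a supervisor's work constant through a hierarchy of evaluators. Chen et al. [7] elicit ordinal information through agreement between peers. Vitercik, Zampetakis, and Zhang [14] minimize expert verifications under a different noise model. Augustine et al. [4] execute a given task graph with adversarial workers. Our question is how little work each agent can be given.

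**Sorting in rounds.** In Valiant's model [13], all comparisons of a round are fixed before it starts. Randomized sorting in a fixed number $k$ of rounds then takes $\Theta(n^{1+1/k})$ comparisons [2, 3]. Our algorithms use the classical ideas of sampling pivots and searching among them, as in Reischuk [12]. Our lower bound views keys as random binary strings, as is done in the analysis of bit comparisons [9].

**Sorting by bundles.** Beigel and Gill [5] and Gelles, Lotker, and Mallmann-Trenn [11] study devices that sort $t$ items at once. The latter paper is closest to ours, and gives optimal bounds for one and two rounds. Our one-round allocation starts from its pairs-of-groups design. With replication, that design already yields workload $O(n\log^{3/2}n/\sqrt s)$, and the two-round algorithm of [11] has the same exponent as ours. We show that sorting whole bundles is suboptimal by a factor $\sqrt{\log n}$ in one round, and by a polynomial factor from three rounds on when $s=n$.

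## 2 Warm-up: One round

This section treats the setting of [10], in which all work is assigned at once. Appendix B contains the proofs.

### 2.1 Model and notation

A set $T$ of $n$ items has an unknown ranking $\mu^*$. Two items are *neighbors* if they are consecutive in $\mu^*$. Each of $s$ agents decides once, at the start, whether to exert effort, and breaks ties in favor of effort. An agent who does so is good with probability $\pi$, independently of everything else. All other agents are bad. Good agents answer according to $\mu^*$. Each bad agent answers according to his own independent, uniformly random permutation.

An agent who exerts effort bears a cost $\psi>0$ per comparison. The principal bears a cost $\bar\psi$ per comparison that she verifies, and gains $\lambda$ per correctly ordered pair.

A *task* is a *bundle* of items together with a comparison decision tree on that bundle. Its *depth* is the largest number of comparisons it can make. Several tasks performed in sequence form one task. In [10], the tasks sort subsets of $T$.

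In a *$k$-round contract*, the principal first performs her verifications. In each round she then gives every agent a task, chosen from her coins and all earlier information. Agents do not communicate. At the end she outputs a ranking and makes payments.

- The *workload* $W$ bounds the total depth of an agent's tasks in every execution.
- The *item load* $M$ bounds the total size of his bundles in every execution.
- The contract is *accurate* if, for every $\mu^*$, it outputs $\mu^*$ with probability at least $1-\delta$.
- It is *profitable* if the principal's expected utility is at least what she gets by sorting alone.

Throughout, $\log$ has base 2, $n$ is large, and $\pi\in(0,1)$ is a constant. We take $\delta=n^{-c}$ for a constant $c\ge2$, which is the regime of the analysis in [10]. We assume $C_0\log n\le s\le n$ for a large constant $C_0$. We also assume $\lambda\le n\bar\psi$, so that the loss from failures is negligible, as it is taken to be in [10]. Hidden constants may depend on $\pi$, $c$, and $k$, and tildes hide powers of $\log n$.

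In all lower bounds, $\mu^*$ is uniformly random and the principal may verify $v\le\log^2 n$ comparisons adaptively.

### 2.2 Agents' incentives

The principal verifies one pair and assigns it to everyone. The following lemma is the case of [10, Lemma 2.3] in which a bad agent is caught with probability $1/2$.

**Lemma 2.1.** *If the workload is $W$ and a correct answer on the verified pair earns $P=2W\psi/\pi$, then effort is a dominant strategy and is individually rational.*

### 2.3 Screening algorithm

One verification cannot expose all bad agents, but their disagreement with one another can. Let
$$\tau=\lceil\log(4s^2/\delta)\rceil,\qquad r=\lceil\ln(4s/\delta)/\pi\rceil,\qquad s'=\lfloor s/r\rfloor=\Theta(s/\log n).$$

**Algorithm 1 (ScreenSort).**

1. Fix $\tau$ disjoint test pairs and verify the first.
2. Form $s'$ disjoint teams of $r$ agents.
3. Give each agent the test pairs and the tasks of his team, if he has one.
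4. *Trust* an agent if some other agent gave the same answers on all test pairs. For each team, use the report of a trusted member.
5. Pay $P$ to every agent who answered the verified pair correctly.

If a step of any of our contracts cannot be carried out within the stated loads, the principal outputs an arbitrary ranking. She still pays as in Step 5.

**Lemma 2.2.** *With probability at least $1-3\delta/4$, at least $\pi s/2$ agents are good, every team has a good member, and the trusted agents are exactly the good ones.*

### 2.4 Allocating the work

Sorting a bundle costs a logarithmic factor more than its size. This factor can be divided among agents who never communicate: each selects one window of ranks and sorts only that window. Let $L=\lceil\log n\rceil$.

**Lemma 2.3.** *For every $U\subseteq T$, there are at most $L$ tasks on $U$, each of depth $O(|U|)$, whose outcomes together determine the order of $U$.*

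We apply this lemma to the union of every two groups in a partition of $T$. Define
$$W_1=\frac{n\log n}{s}\left(\sqrt s+\log n\right).$$

**Lemma 2.4.** *Tasks whose outcomes determine $\mu^*$ can be divided among the $s'$ teams so that each team's total depth and total bundle size are $O(W_1)$.*

### 2.5 Limits of one round

Call a comparison *reliable* if it is made by the principal or by a good agent. The first lemma holds for any number of rounds.

**Lemma 2.5.** *In an accurate contract, with probability at least $1-2\delta$, every pair of neighbors is compared reliably. Moreover, $W=\Omega(n\log n/s)$.*

The second lemma shows that the windows of Lemma 2.3 find neighbors at the best possible rate.

**Lemma 2.6.** *Suppose a task touches at most $N$ items in every execution, where $8\le N\le n$, and makes $\bar\ell$ comparisons in expectation on a uniformly random ranking. Then the expected number of neighbor pairs that it compares is at most $4\bar\ell N/(n\log N)$.*

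*Proof sketch.* Learning that two of the touched items are consecutive reveals about $\log N$ bits of their order. Describing all outcomes, and marking the comparisons between consecutive items, takes only two bits per comparison. ∎

### 2.6 Principal's incentives

**Lemma 2.7.** *An accurate contract with one verification and the payments of Lemma 2.1 is profitable if $\bar\psi/\psi\ge 4sW/(\pi n\log n)$.*

These lemmas give our first theorem.

**Theorem 2.8.** *ScreenSort, with the tasks of Lemma 2.4, is a one-round contract in which effort is dominant and the following hold.*

1. *Each agent receives $O(W_1)$ items and makes $O(W_1)$ comparisons.*
2. *The principal verifies one comparison.*
3. *The output is $\mu^*$ with probability at least $1-\delta$.*
4. *The total payment is $O(\psi sW_1)$. The contract is profitable if $\bar\psi/\psi\ge C(\sqrt s+\log n)$, for a constant $C$.*

*These bounds are optimal. Every accurate one-round contract has workload $\Omega(W_1)$. If it is individually rational and has workload $O(W_1)$, then it pays $\Omega(\psi sW_1)$ in expectation and is profitable only if $\bar\psi/\psi=\Omega(\sqrt s+\log n)$. Without verification, effort is not dominant for any agent who is assigned a comparison.*

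## 3 Contracts with several rounds

By Theorem 2.8, any further saving requires more rounds. We now allow a fixed number $k\ge1$ of them, with the same agents and the same payment rule. Appendix C contains the proofs.

### 3.1 Model and notation

The principal lists the items in uniformly random order. For real $0<p\le n$, let $S_p$ consist of the first $\lfloor p\rfloor$ items. For $q\le p$, the pair $(p,q)$ is *solved* if she knows how each item of $S_p$ compares with each item of $S_q$. Pairs with $q<1$ are solved at the outset, and her goal is to solve $(n,n)$.

In the next definition, $d$ represents the workload and $m$ the item load.

**Definition 3.1.** Given $s$ and $1\le d\le m$, define sets $\mathcal R_j$ of pairs of positive reals. Let $\mathcal R_0=\{(p,q):q<1\}$. Put $(p,q)$ in $\mathcal R_{j+1}$ if at least one of the following holds:
$$\textbf{Batch:}\quad \Big(p,\frac{pq}{sd^2}\Big)\in\mathcal R_j;$$
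$$\textbf{Search:}\quad \Big(q,\frac{pq}{sd}\Big)\in\mathcal R_j\ \text{ and }\ \Big(p,\frac{pq}{sdm}\Big)\in\mathcal R_j.$$
We call $(d,m)$ *$k$-feasible* if $n/s\le d\le m$ and $(n,n)\in\mathcal R_k$.

We use two elementary properties.

- **(P1)** Membership in $\mathcal R_j$ is preserved when $p$ or $q$ decreases, and when $s$, $d$, or $m$ increases. This follows by induction on $j$.
- **(P2)** If $q\le p\le sd$, then the three derived pairs satisfy the same inequalities and are coordinatewise at most $(p,q)$. If also $q<1$, repeated use of Batch shows that $(p,q)$ lies in every $\mathcal R_j$.

### 3.2 Allocating the work

A *gap* of $S_a$ is a maximal set of items that are consecutive in $\mu^*$ and lie outside $S_a$. Let $\Lambda=2\ln(4n^3/\delta)=O(\log n)$.

**Lemma 3.2.** *With probability at least $1-\delta/4$, for all $0<a\le p\le n$, every gap of $S_a$ contains at most $\Lambda p/a$ items of $S_p$.*

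The next two lemmas assume this event, together with $q\le p\le n\le sd$ and $1\le d\le m$. Each implements one rule in one round. Under Batch, agents sort items that are already known to be close.

**Lemma 3.3.** *If $(p,pq/(sd^2))$ is solved, then one round of tasks solves $(p,q)$. The depths and bundle sizes are $O(d\log n)$ each and $O(sd\log n)$ in total.*

Under Search, an agent first locates an item by binary search. The result tells him which small part of his bundle to compare it with.

**Lemma 3.4.** *If $(q,pq/(sd))$ and $(p,pq/(sdm))$ are solved, then one round of tasks solves $(p,q)$. The depths are $O(d\log n)$ each and $O(sd\log n)$ in total. The bundle sizes are $O(m\log^2n)$ each and $O(sm\log^2n)$ in total.*

### 3.3 Optimality of the two rules

An arbitrary contract need not use samples or pivots, so we need a measure of progress that applies to all contracts. Generate $\mu^*$ from independent uniform values $x_u\in[0,1)$, and identify each item with its value.

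For $q\in\{1,2,4,\ldots\}$, the *$q$-cells* are the dyadic intervals of length $1/q$. An item is *$q$-marked at time $j$* if, by the end of round $j$, it has been compared reliably with another item in its own $q$-cell. Time $0$ is the end of the verifications. For a $q$-cell $J$, let $\nu_j(J)$ count the items in $J$ that are $q$-marked at time $j$. Define
$$\Phi_j(p,q)=\mathbb E\sum_{q\text{-cells }J}\min\Big\{\frac1q,\frac{\nu_j(J)}p\Big\}.$$

Informally, $\Phi_j(p,q)$ is large when about $p$ items, spread over the whole ranking, have been located to precision $1/q$. The minimum prevents a contract from scoring well by concentrating on a small part of the ranking.

**Lemma 3.5.** *Consider any contract with workload $W$ and item load $M$. For $p>0$ and powers of two $1\le a\le b\le q$,*
$$\Phi_{j+1}(p,q)\le\Phi_j(p,a)+\frac{2sWMa}{pq},\tag{1}$$
$$\Phi_{j+1}(p,q)\le\Phi_j(p,a)+\Phi_j(q,b)+\frac{s\,(8W^2a+2Wb\log b)}{pq}.\tag{2}$$

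These inequalities correspond to the two ways in which Batch and Search can both fail.

### 3.4 Principal's incentives

We can now state the main theorem.

**Theorem 3.6.** *Fix $k\ge1$. If $(d,m)$ is $k$-feasible, then there is a $k$-round contract in which effort is dominant and the following hold.*

1. *Each agent makes $O(d\log^2n)$ comparisons and receives $O(m\log^3n)$ items.*
2. *The principal verifies one comparison.*
3. *The output is $\mu^*$ with probability at least $1-\delta$.*
4. *The contract is profitable if $\bar\psi/\psi\ge C(sd/n)\log n$, for a constant $C$.*

*Conversely, if an accurate $k$-round contract has workload $W$ and item load $M$, then some pair $(d,m)$ with $d=O(W\log n)$ and $m=O(M\log^2n)$ is $k$-feasible.*

Solving the recursion gives explicit rates.

**Corollary 3.7.** *The following hold for accurate $k$-round contracts.*

1. *The least item load is $\tilde\Theta\big(n/s+\sqrt{n^{1+1/k}/s}\big)$. It is attained with a workload of the same order.*
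2. *If $s=n$, the least workload is $\tilde\Theta(n^{1/\gamma_k})$. Here $(\gamma_1,\ldots,\gamma_5)=(2,4,7,11,19)$, and $\gamma_k=\gamma_{k-1}+\gamma_{k-2}$ for $k\ge6$.*
3. *If $s=n$ and $1\le d\le m$, then $(d,m)$ is $3$-feasible exactly when $d^7>n$ and $d^5m>n$.*

The lower bound in the first part can also be derived from [2], in the manner noted in [11]. The third part shows that the two loads are in conflict. Up to logarithmic factors, bundles of $n^{1/6}$ items suffice in three rounds, but the optimal workload $n^{1/7}$ requires bundles of $n^{2/7}$ items.

Finally, screening can be combined with a sample sort in the style of [12] to remove all overhead.

**Proposition 3.8.** *There is an accurate contract with $O(\log\log n)$ rounds, one verification, dominant effort, and the optimal workload $O(n\log n/s)$. It is profitable whenever $\bar\psi/\psi$ exceeds a constant.*

**Remark 3.9 (Unknown disutilities).** Suppose, as in [10, Section 3], that the costs $\psi_i$ are private and i.i.d., and that the principal knows an estimate $\hat F$ within $\epsilon$ of their distribution function. She can choose $\theta$ with $\hat F(\theta)-\epsilon\ge\beta$, for a constant $\beta>0$, and offer $2W\theta/\pi$. By Lemma 2.1, every agent with $\psi_i\le\theta$ exerts effort. Agents are then independently good with probability at least $\pi\beta$, which is all that Lemma 2.2 needs after replacing $\pi$ by $\pi\beta$. Hence all our upper bounds hold with $\theta$ in place of $\psi$.

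## 4 Conclusions and future directions

We determined the optimal workload of a one-round ranking contract up to a constant factor. For any fixed number of rounds, we determined the tradeoff between items and comparisons up to logarithmic factors. A single verification suffices throughout.

Several questions remain. What are the exact logarithmic factors for $k\ge2$? Our screening uses the assumption of [10] that bad agents answer independently at random. How many verifications are needed if they coordinate? We also kept the assumption that effort is chosen once. What does it cost to motivate an agent who may stop working partway through?

## A Summary of notation

| Symbol | Meaning |
|---|---|
| $n,\ s,\ s',\ k$ | numbers of items, agents, teams, and rounds |
| $\pi,\ \delta$ | probability that effort makes an agent good; failure probability |
| $\psi,\ \bar\psi,\ \lambda$ | agent's cost, principal's cost, and principal's value per pair |
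| $W,\ M,\ v,\ P$ | workload, item load, number of verifications, and payment |
| $S_p,\ \Lambda$ | first $\lfloor p\rfloor$ items of a random list; gap parameter |
| $\mathcal R_j,\ \Phi_j$ | sets of Definition 3.1; progress after round $j$ |

## B Omitted proofs from Section 2

**Proof of Lemma 2.1.** A bad agent answers the verified pair correctly with probability $1/2$, so shirking yields $P/2$. Effort yields at least
$$P\Big(\pi+\frac{1-\pi}2\Big)-\psi W=\frac P2\ge0.$$
Both statements hold whatever the other agents do. ∎

**Proof of Lemma 2.2.** By the Chernoff bound, fewer than $\pi s/2$ agents are good with probability at most $e^{-\pi s/8}\le\delta/4$. Some team lacks a good member with probability at most $se^{-\pi r}\le\delta/4$.

The test pairs are disjoint, so a bad agent's answers are uniform on $\{0,1\}^\tau$ and independent of everyone else's. Hence some bad agent matches another agent with probability at most $s^22^{-\tau}\le\delta/4$. Outside these three events there are at least two good agents, and they all match one another. ∎

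**Proof of Lemma 2.3.** Let $N=|U|\ge2$ and $h=\lceil N/L\rceil$. An item of any prescribed rank among $N$ items can be found with $O(N)$ comparisons in the worst case [6].

For each integer $i\ge0$ with $ih+1<N$, task $i$ finds the items of ranks $ih+1$ and $\min\{(i+1)h+1,N\}$ in $U$. It compares every item with these two and mergesorts the window between them, endpoints included. Its depth is $O(N+(h+1)\log N)=O(N)$. There are at most $L$ tasks, and every two consecutive ranks lie in a common window. ∎

**Proof of Lemma 2.4.** Partition $T$ into $g=\lceil\sqrt{s'/L}\rceil$ groups $G_1,\ldots,G_g$ of size at most $2n/g$. Apply Lemma 2.3 to $G_i\cup G_j$ for all $i\le j$. This determines the order of every pair. There are at most $g^2L$ tasks, each with depth and bundle size $O(n/g)$. Dividing them evenly gives each team a total of
$$O\Big(\frac ng+\frac{ngL}{s'}\Big)=O\Big(n\sqrt{\frac L{s'}}+\frac{nL}{s'}\Big)=O(W_1).\qquad∎$$

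**Proof of Lemma 2.5.** Condition on the principal's coins, the types, and the bad agents' permutations. The execution is now a decision tree of depth at most $sW+v$ in the reliable comparisons. Its success probability is at most $2^{sW+v}/n!$, which gives the bound on $W$.

At each leaf, $\mu^*$ is uniform among the rankings consistent with that leaf. If two neighbors were not compared reliably, swapping them gives a second consistent ranking. At such a leaf the output is wrong with probability at least $1/2$. These leaves therefore have total probability at most $2\delta$. ∎

**Proof of Lemma 2.6.** List the items in the order in which the task first touches them, breaking ties by index. Pad the list to $u_1,\ldots,u_N$ with the untouched items of smallest index. The identity of $u_i$ is determined by the relative order of $u_1,\ldots,u_{i-1}$. Given their ranks, its rank is thus uniform among the unused ranks.

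It follows that the relative order $\omega$ of $u_1,\ldots,u_N$ is uniform, and that their set of ranks is an independent uniform $N$-subset of $[n]$. The execution is a function of $\omega$. Given $\omega$, two items consecutive in $\omega$ are neighbors with probability $\binom{n-1}{N-1}/\binom nN=N/n$.

Let $h$ be the number of compared pairs that are consecutive in $\omega$. We bound the entropy of $\omega$ in three steps.

- The outcome strings form a prefix code, so the leaf has entropy at most $\bar\ell$.
- Given the leaf, the set of comparisons between consecutive items takes at most one bit per comparison to describe.
- These comparisons join the items into $N-h$ ordered contiguous blocks, which leaves at most $(N-h)!$ possibilities for $\omega$.

Hence $\log N!\le2\bar\ell+\mathbb E\log(N-h)!$. On the other hand, since $N\ge8$,
$$\frac{N!}{(N-h)!}\ge(N!)^{h/N}\ge(N/e)^h\ge N^{h/2}.$$
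Therefore $\mathbb Eh\le4\bar\ell/\log N$. Multiplying by $N/n$ proves the lemma. ∎

**Proof of Lemma 2.7.** Sorting alone takes at least $\log n!$ comparisons on average, so it yields at most $\lambda\binom n2-\bar\psi\log n!$. The contract yields at least
$$(1-\delta)\lambda\binom n2-\bar\psi-sP\ \ge\ \lambda\binom n2-\bar\psi\Big(\frac n2+1\Big)-\frac{2sW\psi}\pi.$$
The claim follows because $\log n!-n/2-1\ge\frac12n\log n$ for large $n$. ∎

**Proof of Theorem 2.8.** Parts 1–4 follow from Lemmas 2.1, 2.2, 2.4, and 2.7. The test adds only $O(\log n)$ to each load.

*Workload.* Consider any accurate one-round contract. Let $Q\le sW$ be the expected total number of comparisons in the tasks of the agents who exert effort, when these tasks are answered according to $\mu^*$. Choose a uniformly random pair of neighbors, and let $R$ be the number of these tasks that compare it.

The pair is verified with probability at most $v/(n-1)\le1/4$. By Markov's inequality, with probability at least $1/4$ it is unverified and $R\le2\mathbb ER$. The tasks are chosen independently of the types, so Lemma 2.5 gives
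$$\tfrac14(1-\pi)^{2\mathbb ER}\le2\delta.$$
Thus $\mathbb ER=\Omega(\log n)$.

Fix the principal's coins and prefix each agent's task with her verification tree. The result is a fixed tree of depth at most $W'=\max\{4,W+v\}$. Apply Lemma 2.6 with $N=\min\{n,2W'\}$, sum over agents, and average over the coins:
$$(n-1)\,\mathbb ER\le\frac{4(Q+sv)N}{n\log N}.$$
Since $Q+sv\le sW'\le nW'$ and $N\le2W'$, this forces $W'=\Omega(\sqrt n)$. So $\log N=\Omega(\log n)$, and
$$(Q+sv)\,N=\Omega(n^2\log^2n).\tag{3}$$
Using $N\le n$ in (3) gives $W'=\Omega(n\log^2n/s)$. Using $N\le2W'$ gives $W'=\Omega(n\log n/\sqrt s)$. As $v=o(W_1)$, we obtain $W=\Omega(W_1)$.

*Payment.* Suppose $W=O(W_1)$. In (3), use $N\le n$ if $s\le\log^2n$, and use $N=O(n\log n/\sqrt s)$ otherwise. In both cases $Q+sv=\Omega(sW_1)$, so $Q=\Omega(sW_1)$. The agents' expected cost is at least $\pi\psi Q$, and individual rationality requires the principal to cover it. She can sort alone at cost $O(\bar\psi n\log n)$, which gives the condition on $\bar\psi/\psi$.

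*Verification.* Suppose there is no verification and all agents but one shirk. Whether he is good or bad, the remaining agent answers according to a uniform permutation that is independent of the coins and of the other agents' permutations. Effort therefore leaves his expected payment unchanged and has a positive cost. ∎

## C Omitted proofs from Section 3

### C.1 The contract

**Proof of Lemma 3.2.** Fix integers $1\le i\le j\le n$. Given $S_j$, the set $S_i$ is a uniform $i$-subset of it. A fixed run of $h=\lceil\Lambda j/(2i)\rceil$ consecutive items of $S_j$ avoids $S_i$ with probability at most $(1-h/j)^i\le e^{-\Lambda/2}$. There are at most $n^3$ choices of $i$, $j$, and the run. So with probability at least $1-\delta/4$, every gap of every $S_i$ contains at most $\Lambda j/(2i)$ items of $S_j$.

For real $a\ge1$, use $\lfloor p\rfloor/\lfloor a\rfloor\le2p/a$. For $a<1$, use $|S_p|\le p$. ∎

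**Proof of Lemma 3.3.** Let $a=pq/(sd^2)\le q$. The principal knows the gap of $S_a$ that contains each item of $S_p\setminus S_a$. Only pairs within a gap remain undecided.

For a gap $G$, let $X=G\cap S_p$ and $Y=G\cap S_q\subseteq X$. Then $|Y|\le\Lambda sd^2/p$. Cut each of $X$ and $Y$ into as few pieces of size at most $t=\lceil\Lambda d\rceil$ as possible. Apply Lemma 2.3 to every union of a piece of $X$ and a piece of $Y$. This solves $(p,q)$.

Each union has size at most $2t$, and the sizes sum to at most
$$\sum_G\Big(|X|\Big\lceil\frac{|Y|}t\Big\rceil+|Y|\Big\lceil\frac{|X|}t\Big\rceil\Big)\le\sum_G\Big(\frac{2|X||Y|}t+2|X|\Big)\le2sd+2p\le4sd.$$
Each union gives at most $L$ tasks, whose depths and bundle sizes are linear in its size. ∎

**Proof of Lemma 3.4.** Let $b=pq/(sd)$, $a=b/m$, and $h=\lceil sd/p\rceil\le2sd/p$. Then $S_a\subseteq S_b\subseteq S_q\subseteq S_p$. The principal knows the order of $S_b$, the position of each item of $S_q$ relative to $S_b$, and the position of each item of $S_p$ relative to $S_a$.

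Each gap of $S_b$ contains at most $\Lambda q/b\le\Lambda h$ items of $S_q$. Divide these items into $h$ lists of length at most $\lceil\Lambda\rceil$. For a gap $G$ of $S_a$ and $i\in[h]$, let $U_{G,i}$ consist of $G\cap S_b$ and the $i$th list of every gap of $S_b$ inside $G$. Since $|G\cap S_b|\le\Lambda m$,
$$|U_{G,i}|=O(\Lambda^2m),\qquad\sum_{G,i}|U_{G,i}|\le hb+q\le3q.$$

Cut $G\cap(S_p\setminus S_b)$ into as few pieces of size at most $\lceil d\rceil$ as possible. For each piece $X$ and each $i$, create a task with bundle $X\cup U_{G,i}$. For every $u\in X$, the task finds the gap of $S_b$ containing $u$ by binary search in $G\cap S_b$. It then compares $u$ with the other items on the $i$th list of that gap.

Over all $i$, the item $u$ is compared with every other item of $S_q$ in its gap of $S_b$. Its order relative to the rest of $S_q$ follows by transitivity. Items of $S_b$ need no work, because $(q,b)$ is solved. Hence $(p,q)$ is solved.

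A task has depth $O(|X|\log n)$, so the depths sum to $O(hp\log n)=O(sd\log n)$. Each bundle has size $O(\Lambda^2m)$. The bundle sizes sum to at most
$$hp+\sum_{G,i}\Big(1+\frac{|G\cap S_p|}d\Big)|U_{G,i}|\le hp+3q+\frac{hp}d\,O(\Lambda^2m)=O(sm\log^2n).\qquad∎$$

**Proof of Theorem 3.6, parts 1–4.** Unfold the membership $(n,n)\in\mathcal R_k$ into a tree of rule applications. Level $j$ has at most $2^{k-j}$ pairs, all in $\mathcal R_j$. By (P2), they satisfy $q\le p\le n$. The pairs at level $0$ are solved initially. In round $j$, use Lemmas 3.3 and 3.4 to solve all pairs at level $j$.

Give each task the weight
$$\frac{\text{depth}}{d\log n}+\frac{\text{bundle size}}{m\log^2n}.$$
Each weight is $O(1)$, and the weights in a round sum to $O(s)$. Assign the tasks one at a time to the least loaded team. Each team receives weight $O(s/s'+1)=O(\log n)$, which gives part 1.

Include the test of ScreenSort in the first round, and use a trusted member of each team in every round. Lemmas 2.2 and 3.2 give accuracy. Lemmas 2.1 and 2.7 give the incentive claims. ∎

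### C.2 The lower bound

**Proof of Lemma 3.5.** Condition throughout on the coins, the types, and the bad agents' permutations.

*Revealing digits.* For each reliable comparison up to time $j$, reveal the binary digits of both values through the first position at which they differ. This confines each $x_u$ to a dyadic interval $I_u$. Every value vector in $\prod_uI_u$ produces the same execution and the same revealed digits, by induction over the comparisons.

Conditional on the revealed information, the values are therefore independent and uniform on their intervals, and the tasks of round $j+1$ are fixed. Below, "marked" refers to time $j$ unless stated otherwise. An item $u$ is $a$-unmarked exactly when $|I_u|\ge1/a$. Such an item is also $q$-unmarked, since $a\le q$.

*Items already marked.* Let $\alpha(J)$ and $\beta(J)$ count the $a$-marked and $b$-marked items in a $q$-cell $J$. Group the $q$-cells by the $a$-cell, or the $b$-cell, containing them. A sum of minima is at most the minimum of the sums, so
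$$\mathbb E\sum_J\min\Big\{\frac1q,\frac{\alpha(J)}p\Big\}\le\Phi_j(p,a),\qquad\mathbb E\sum_J\min\Big\{\frac1q,\frac{\beta(J)}q\Big\}\le\Phi_j(q,b).\tag{4}$$

*Proof of (1).* Let $\xi(J)$ count the $a$-unmarked items of $J$ that are compared reliably with another item of $J$ in round $j+1$. Then $\nu_{j+1}(J)\le\alpha(J)+\xi(J)$.

Fix a good agent and an $a$-unmarked item $u$ in his bundle. Whether he ever touches $u$ depends only on the values of the other items. Given those values, the rest of his bundle occupies at most $M$ of the $q$-cells. The value $x_u$ falls in one of these cells with probability at most $Ma/q$.

The probabilities of being touched sum to at most $2W$ over the bundle. Summing over agents gives $\mathbb E\sum_J\xi(J)\le2sWMa/q$. Together with (4), this proves (1).

*Proof of (2).* Let $\zeta(J)$ count the $a$-unmarked items of $J$ that are compared reliably with a $b$-unmarked item of $J$ in round $j+1$. If $\beta(J)=0$, then $\nu_{j+1}(J)\le\alpha(J)+\zeta(J)$. If $\beta(J)\ge1$, then $\min\{1/q,\beta(J)/q\}=1/q$. In both cases,
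$$\min\Big\{\frac1q,\frac{\nu_{j+1}(J)}p\Big\}\le\min\Big\{\frac1q,\frac{\alpha(J)}p\Big\}+\min\Big\{\frac1q,\frac{\beta(J)}q\Big\}+\frac{\zeta(J)}p.\tag{5}$$

Fix a good agent. Call an ordered pair $(u,w)$ of distinct items a *collision* if he touches both in round $j+1$, they share a $q$-cell, $u$ is $a$-unmarked, and $w$ is $b$-unmarked. The sum $\sum_J\zeta(J)$ is at most the total number of collisions of all good agents.

Expose the values of his at most $2W$ touched items in the order of first touch. The identity of the next item is determined by the values already exposed, so its value is still uniform on its interval. We count two kinds of collisions.

First suppose that $u$ is exposed after $w$. Then $x_u$ falls in the $q$-cell of $w$ with conditional probability at most $a/q$. The expected number of these collisions is at most $\binom{2W}2a/q\le2W^2a/q$.

Now suppose that $w$ is exposed after $u$. Let $K$ be the largest number of touched $a$-unmarked items in any one $b$-cell. For a fixed $b$-cell, each exposure increases its count $Z$ with conditional probability at most $a/b$. Hence
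$$\mathbb E\,2^Z\le(1+a/b)^{2W}\le2^{3Wa/b}.$$
Summing over the $b$ cells and applying Jensen's inequality gives $\mathbb EK\le\log b+3Wa/b$.

Let $K_i\le K$ be the same maximum just before the $i$th exposure, and suppose that the $i$th item $w$ is $b$-unmarked. Its interval $I_w$ is a union of $b|I_w|$ of the $b$-cells. It thus contains at most $K_ib|I_w|$ earlier $a$-unmarked items. The value $x_w$ shares a $q$-cell with each of them with probability $1/(q|I_w|)$, and it cannot share a $q$-cell with an item outside $I_w$. This exposure therefore creates at most $K_ib/q$ collisions of the second kind in conditional expectation.

The agent's expected number of collisions is at most
$$\frac{2W^2a}q+\frac{2Wb}q\Big(\log b+\frac{3Wa}b\Big)=\frac{8W^2a+2Wb\log b}q.$$
Summing over agents and using (4) and (5) proves (2). ∎

**Proof of Theorem 3.6, converse.** We may assume $W\le M\lceil\log n\rceil$. Otherwise, replace every task by mergesort on its bundle, from which the principal can reconstruct the original answers.

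*Parameters.* Let $C$ be a large constant. Let $d$ be the least power of two that is at least $CW\log n$, and let $m$ be the least power of two that is at least $\max\{d,M\}$. These have the claimed sizes. By Lemma 2.5,
$$sd=\Omega(Cn\log^2n).\tag{6}$$
In particular, $d\ge n/s$. Suppose for contradiction that $(d,m)$ is not $k$-feasible.

Choose powers of two $N\in[n,2n)$ and $\sigma\in(s/2,s]$. For the rest of the proof, $\mathcal R_j$ is defined with $\sigma$ in place of $s$. By (P1), $(N,N)\notin\mathcal R_k$. By (6), $N\le\sigma d$, so (P2) applies to all pairs with $q\le p\le N$. Put
$$\eta=\max\Big\{\frac{2vN}{\sigma d},\ \frac{16W^2}{d^2}+\frac{4W\log N}d\Big\}.$$
The choice of $d$, the bound $v\le\log^2n$, and (6) give $\eta=O(1/C)$.

*Claim.* Let $q\le p\le N$ be powers of two with $p\ge\sigma d/N$. If $(p,q)\notin\mathcal R_j$, then $\Phi_j(p,q)\le(2^{j+1}-1)\eta$.

By (P2), such a pair has $q\ge1$, so $\Phi_j(p,q)$ is defined. At time $0$ at most $2v$ items are marked. Hence $\Phi_0(p,q)\le2v/p\le\eta$.

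For the inductive step, let $(p,q)\notin\mathcal R_{j+1}$ and consider the powers of two
$$a=\frac{pq}{\sigma d^2},\qquad b=\frac{pq}{\sigma d},\qquad a'=\frac{pq}{\sigma dm}.$$
They satisfy $a'\le a\le b\le q$. Batch fails, so $(p,a)\notin\mathcal R_j$. Thus $a\ge1$, which gives $q\ge\sigma d/N$. Search also fails, and this leaves two cases.

- If $(p,a')\notin\mathcal R_j$, then $a'\ge1$ and we apply (1) with $a'$. Its last term is $2sWM/(\sigma dm)\le4W/d\le\eta$.
- If $(q,b)\notin\mathcal R_j$, we apply (2) with $a$ and $b$. Its last term is at most $16W^2/d^2+4W\log N/d\le\eta$.

In either case the inductive hypothesis applies to each $\Phi_j$ term. So
$$\Phi_{j+1}(p,q)\le2(2^{j+1}-1)\eta+\eta=(2^{j+2}-1)\eta,$$
which proves the claim.

Since Batch fails at $(N,N)$, we have $N^2\ge\sigma d^2$ and hence $N\ge\sigma d/N$. The claim gives $\Phi_k(N,N)\le2^{k+1}\eta<1/20$ once $C$ is large enough.

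*Contradiction.* By definition, $\Phi_k(N,N)$ is the expected fraction of $N$-cells containing an item that is $N$-marked at time $k$. A given cell contains at least two items with probability at least
$$\Pr[\mathrm{Bin}(n,1/(2n))\ge2]=1-\tfrac32e^{-1/2}+o(1)>\tfrac1{12}.$$
Changing one value changes the number of such cells by at most one. By the bounded differences inequality, there are at least $N/16$ of them with probability $1-o(1)$.

Each such cell contains a pair of neighbors. By Lemma 2.5, all these pairs are compared reliably with probability at least $1-2\delta$. Therefore $\Phi_k(N,N)\ge1/16-o(1)>1/20$, a contradiction. ∎

### C.3 Consequences

**Proof of Corollary 3.7.** By Theorem 3.6, it suffices to solve the recursion.

*Part 1.* If $(d,m)$ is feasible, then so is $(m,m)$, by (P1). When $d=m$, the Search condition implies the Batch condition. Hence $(m,m)$ is feasible exactly when $m\ge n/s$ and $n\,(n/(sm^2))^k<1$. The latter condition says that $m>\sqrt{n^{1+1/k}/s}$.

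*Part 2.* By (P1), we may take $m>n$. The second condition of Search then always holds, by (P2). Write $(p,q)=(nd^{1-y},nd^{1-z})$. The two rules become the monotone maps
$$A(y,z)=(y,\,y+z+1),\qquad B(y,z)=(z,\,y+z),$$
starting from $(1,1)$. Feasibility means that $d^{z-1}>n$ for some point reachable in $k$ steps. We must show that the largest reachable $z$ is $\gamma_k+1$.

Since the maps are monotone, coordinatewise dominated points can be discarded. This leaves the following points.

| $k$ | Undominated points |
|---|---|
| 1 | $(1,3)$ |
| 2 | $(1,5),\ (3,4)$ |
| 3 | $(3,8),\ (4,7),\ (5,6)$ |
| 4 | $(5,12),\ (8,11)$ |
| 5 | $(8,20),\ (11,19),\ (12,17)$ |
| 6 | $(11,31),\ (19,30),\ (20,28)$ |

Let $f_3=8$, $f_4=11$, and $f_k=f_{k-1}+f_{k-2}$, so that $f_k=\gamma_k$ for $k\ge4$. For $k\ge6$, write $(a,b,g,h)=(f_{k-3},f_{k-2},f_{k-1},f_k)$. We claim that
$$(b,\,h+1),\qquad(g,\,h),\qquad(g+1,\,a+g+1)$$
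are reachable in $k$ steps and dominate all other such points. The table gives the case $k=6$.

The three points claimed for $k+1$ are
$$A(g,h)=(g,\,g+h+1),\quad B(g,h)=(h,\,g+h),\quad B(b,h+1)=(h+1,\,b+h+1).$$
Three other images remain. The point $A(b,h+1)=(b,b+h+2)$ is dominated by the first, since $b<g$. The points $(g+1,a+2g+3)$ and $(a+g+1,a+2g+2)$ are dominated by $(h,g+h)=(b+g,b+2g)$, since $b\ge a+3$. This proves the claim, and the largest $z$ is $f_k+1$.

*Part 3.* We have $\mathcal R_1=\{(p,q):pq<nd^2\}$. At $(n,n)$, Search implies Batch by (P1). So feasibility means $(n,n/d^2)\in\mathcal R_2$. At this pair, Batch requires $d^6>n$, while Search requires $d^7>n$ and $d^5m>n$. The first requirement implies the second, because $m\ge d\ge1$. ∎

**Proof of Proposition 3.8.** Spend the first round on the test of ScreenSort, and assume the events of Lemmas 2.2 and 3.2. Every later round has at most $n$ tasks. These are divided evenly among the at least $\pi s/2$ trusted agents, so each receives $O(n/s)$ tasks per round.

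Let $b_0=2n$, $b_{j+1}=b_j^{3/4}$, and $q_j=n/b_j$. The pair $(n,q_0)$ is solved initially. While $b_j\ge\Lambda^2$, we pass from $(n,q_j)$ to $(n,q_{j+1})$ in two rounds.

1. Compare all pairs of $S_{q_{j+1}}$ that share a gap of $S_{q_j}$. There are at most $\Lambda q_{j+1}^2/q_j=\Lambda n/\sqrt{b_j}\le n$ of them, and their outcomes sort $S_{q_{j+1}}$.
2. Locate each remaining item by binary search among the items of $S_{q_{j+1}}$ in its gap of $S_{q_j}$. There are at most $\Lambda b_j^{1/4}\le b_j$ of these, so each task has depth $O(\log b_j)$.

There are $O(\log\log n)$ iterations, and $\sum_j\log b_j=O(\log n)$. Afterwards, every gap has fewer than $\Lambda^3$ items. For every $t$, there is a sorting network on $t$ inputs of depth $O(\log t)$ [1]. Running these networks on all gaps takes $O(\log\log n)$ further rounds of at most $n$ comparisons each.

The workload is thus $O(n\log n/s)$, which is optimal by Lemma 2.5. Lemmas 2.1 and 2.7 give the incentive claims. ∎
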